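\documentclass[12pt,letterpaper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Kivinen--Kuzmics Theorem on Renegotiation-Proof Cheap Talk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A Sender repeatedly advises a Receiver about an independently redrawn state. States and actions lie in compact metrizable spaces, utilities are continuous, and the prior has full support. Kivinen and Kuzmics show that if the Receiver has a unique and distinct best action in each state, and there is a minimal conflict of interest, then his weakly renegotiation-proof payoffs are bounded away from his first best, uniformly in the discount factor. We give a short, self-contained proof. It rests on a single deviation, in which the Sender draws a second state from the prior and may pretend that it is the true one. The proof needs no topology on strategies or outcome distributions, and it does not use distinctness of the best actions.
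\end{abstract}

\section{Introduction}

A decision-maker who consults the same expert year after year can try to keep her honest with the threat of ignoring her. But ignoring an expert is expensive. When the time comes to do so, both parties may prefer to forgive the lie and start over. How well can the decision-maker do if he is limited to threats that survive this temptation?

\citet{kk} pose this question for a repeated version of the Sender-Receiver game of \citet{cs}, using the weakly renegotiation-proof (WRP) equilibria of \citet{fm}. They allow compact metrizable state and action spaces, continuous utilities, and any full support prior. Suppose that the Receiver has a unique and distinct best action in each state, and that with positive probability the Sender strictly prefers the action meant for some other state. Their main result, Theorem 1, says that the Receiver then loses at least a fixed amount relative to his first best, in every WRP equilibrium and at every discount factor.

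The logic is easy to see at the first best itself. A credible punishment of the Sender cannot cost the Receiver anything, so he must go on following her advice while he punishes her. But then she can lie and do better than she did before the punishment. The difficulty is to extend this to payoffs \emph{near} the first best. With a continuum of states, a Receiver can be close to optimal on average while responding very badly to the few messages that a liar would most like to send.

We avoid this difficulty by choosing a lie that is never concentrated on unlikely messages. The Sender draws a second state from the prior. If she prefers the first best action for that state, she acts as though it were the true one. Because she reports one of two draws from the prior, no set of messages becomes more than twice as likely as it was. The Receiver's rare mistakes therefore stay rare. Combined with a pointwise bound on utilities and a brief derivation of the punishment condition of \citet{fm}, this gives the theorem.

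Section \ref{sec:model} sets up the model and derives the punishment condition (Lemma \ref{lem:punish}). Section \ref{sec:result} proves the theorem, and these two sections contain the entire argument. Section \ref{sec:app} applies the same calculation to a binary game. Section \ref{sec:disc} compares the proof with the original and covers imperfect monitoring. Section \ref{sec:concl} concludes, and the Appendix gives the proof for the application.

\subsection{Related literature}

The model and the theorem are due to \citet{kk}, whose proof is the only earlier one we know of. We use the numbering of their July 2026 version. From them we take the plan of comparing the Sender's equilibrium payoff with her payoff from deviating during a punishment. We also take the use of the Receiver's regret to evaluate a deviation that relabels states. Our contribution is a simpler way of carrying out this plan.

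Lemma \ref{lem:punish} is not a new statement. For finite games it is in the necessity part of \citet[Theorem 1]{fm}, where the idea of examining a player's worst continuation equilibrium originates. \citet[Lemma 4]{kk} extend it beyond finite games. We give a shorter proof along the same lines. The sufficiency part of the characterization, on which see \citet{gks}, plays no role here.

Two further ingredients have precedents. Deviations in which a Sender simulates fictitious states and plays as if they were real are used in dynamic cheap talk by \citet{rsv}. There the fictitious states have the same distribution as the true ones, while we only need a bound on their distribution. Our inequality \eqref{eq:pointwise} bounds an error by a small constant plus a multiple of a non-negative test function. This is the standard device behind the approximation theorem of \citet{korovkin}; see \citet{altomare} for a survey. None of these results is invoked in our proofs.

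\section{Model} \label{sec:model}

We recall the model of \citet{kk}, starting with the stage game.

\subsection{The Cheap Talk Stage Game}

The state space $\Theta$ and the action space $A$ are compact and metrizable, and the message space is $M=\Theta$. A state $\theta$ is drawn from a Borel prior $\mu_0$ with full support. The Sender (she) sees $\theta$ and sends a message. The Receiver (he) sees the message and takes an action. Their utilities $u_S,u_R:A\times\Theta\to\mathbb{R}$ are continuous, and hence bounded.

Behavioral strategies are measurable maps $\sigma:\Theta\to\Delta(M)$ and $\rho:M\to\Delta(A)$. We write $(\rho\circ\sigma)(\cdot\mid\theta)$ for the distribution of the action in state $\theta$, and $u_i(\sigma,\rho)$ for player $i$'s ex-ante expected payoff. The truthful strategy is $\tau(\theta)=\theta$. The believing strategy $\beta$ answers each message $m$ with an action that maximizes $u_R(\cdot,m)$. Thus $u_R(\tau,\beta)$ is the Receiver's first best payoff.

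\subsection{The Repeated Game}

The stage game is played in periods $t=0,1,2,\dots$, with states drawn independently from $\mu_0$. After period $t$ the pair $(\sigma^t,\rho^t\circ\sigma^t)$ is added to the public history.\footnote{Section \ref{sec:obs} explains why the same proof applies when only realized play is observed.} A repeated game strategy assigns a behavioral strategy to each finite history. Given a discount factor $\delta\in(0,1)$, player $i$'s payoff is
\[
(1-\delta)\sum_{t=0}^{\infty}\delta^t u_i(\sigma^t,\rho^t).
\]

\subsection{Weak Renegotiation-Proof Equilibrium}

For a given subgame perfect equilibrium, let $V_i(h)$ be player $i$'s continuation payoff after history $h$, on or off the path of play. The equilibrium payoff is $v_i=V_i(\emptyset)$.

\begin{definition}[\citealp{fm}]
A subgame perfect equilibrium is \emph{weakly renegotiation-proof (WRP)} if there are no histories $h,h'$ with both $V_S(h')>V_S(h)$ and $V_R(h')>V_R(h)$.
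\end{definition}

The following Lemma says that some stage game profile holds the Sender to her equilibrium payoff at no cost to the Receiver.

\begin{lemma} \label{lem:punish}
Let $\delta\in(0,1)$ and let $(v_S,v_R)$ be the payoff profile of a WRP equilibrium. Then there is a stage game profile $(\sigma,\rho)$ such that
\[
u_R(\sigma,\rho)\ge v_R \quad\text{and}\quad u_S(\sigma',\rho)\le v_S \ \text{ for every Sender strategy } \sigma'.
\]
\end{lemma}

\begin{proof}
Let $\underline{v}_S=\inf_h V_S(h)$ and $\overline{v}_R=\sup_h V_R(h)$, and consider the two conditions
\begin{equation} \label{eq:two}
V_S(h)\le(1-\delta)v_S+\delta\underline{v}_S,
\qquad
V_R(h)\ge(1-\delta)v_R+\delta\overline{v}_R.
\end{equation}
Some history $h_1$ satisfies the first: if $v_S=\underline{v}_S$ take the empty history, and otherwise the right-hand side exceeds the infimum. Likewise, some $h_2$ satisfies the second. If $h_1$ failed the second and $h_2$ failed the first, both players would strictly prefer $h_2$ to $h_1$, contrary to WRP. So some history $h$ satisfies both.

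Let $(\sigma,\rho)$ be played at $h$. Whatever happens in that period, the Receiver's next continuation payoff is at most $\overline{v}_R$ and the Sender's is at least $\underline{v}_S$. As no one-period deviation $\sigma'$ is profitable,
\begin{equation} \label{eq:recursion}
V_S(h)\ge(1-\delta)u_S(\sigma',\rho)+\delta\underline{v}_S,
\qquad
V_R(h)\le(1-\delta)u_R(\sigma,\rho)+\delta\overline{v}_R.
\end{equation}
Comparing \eqref{eq:two} with \eqref{eq:recursion} gives the claim.
\end{proof}

\section{Main Result} \label{sec:result}

The theorem places two assumptions on the stage game.

\begin{assumption}[Receiver unique best response] \label{ass:unique}
In each state $\theta$ the function $u_R(\cdot,\theta)$ has exactly one maximizer, denoted $a^*(\theta)$.
\end{assumption}

\begin{assumption}[Minimal conflict] \label{ass:conflict}
For all $\theta$ in a set of positive $\mu_0$-measure, there is a state $\theta'$ with $u_S(a^*(\theta'),\theta)>u_S(a^*(\theta),\theta)$.
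\end{assumption}

These are the assumptions of \citet{kk}, except that they also require $a^*$ to be one-to-one. The following statement therefore contains their Theorem 1.

\begin{theorem} \label{thm:main}
Consider a cheap talk game as in Section \ref{sec:model} that satisfies Assumptions \ref{ass:unique} and \ref{ass:conflict}. There is an $\eta>0$ such that, for every $\delta\in(0,1)$, every WRP equilibrium payoff profile $(v_S,v_R)$ has
\[
v_R\le u_R(\tau,\beta)-\eta.
\]
\end{theorem}

In the proof we first fix a lie, which gains some $g>0$ at the first best. We then show that the Sender's payoffs, with and without the lie, are controlled by the Receiver's loss. Lemma \ref{lem:punish} forces this loss to be large enough to offset $g$.

\begin{proof}
The map $a^*$ is continuous: $A$ is compact, and if $x_n\to x$ in $\Theta$ then every limit point of $a^*(x_n)$ is optimal at $x$, and so equals $a^*(x)$. The Receiver's regret
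\[
z(a,x)=u_R(a^*(x),x)-u_R(a,x)
\]
is therefore continuous, non-negative, and zero only when $a=a^*(x)$. For $i\in\{S,R\}$ write $u_i^*=u_i(\tau,\beta)=\E\,u_i(a^*(\theta),\theta)$.

\medskip
\noindent\emph{Step 1: The lie.} Draw $\theta$ and $\theta'$ independently from $\mu_0$, and let
\[
\hat\theta=
\begin{cases}
\theta' & \text{if } u_S(a^*(\theta'),\theta)>u_S(a^*(\theta),\theta),\\
\theta & \text{otherwise.}
\end{cases}
\]
The first case defines an open subset of $\Theta\times\Theta$. It is non-empty by Assumption \ref{ass:conflict}, so it has positive probability by full support. Hence
\[
g:=\E\,u_S(a^*(\hat\theta),\theta)-u_S^*>0.
\]

\medskip
\noindent\emph{Step 2: A pointwise bound.} Let $\epsilon=g/4$. There is a $K>0$ such that
\begin{equation} \label{eq:pointwise}
|u_S(a,y)-u_S(a^*(x),y)|\le\epsilon+Kz(a,x)
\quad\text{for all } a\in A \text{ and } x,y\in\Theta.
\end{equation}
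Indeed, the triples $(a,x,y)$ at which the left-hand side is at least $\epsilon$ form a compact set. On this set $a\ne a^*(x)$, so the ratio of the left-hand side to $z(a,x)$ is continuous, and hence bounded by some $K>0$. Off this set \eqref{eq:pointwise} holds trivially.

\medskip
\noindent\emph{Step 3: Taking expectations.} Take any stage game profile $(\sigma,\rho)$. Let
\[
Z(x)=\int_A z(a,x)\,(\rho\circ\sigma)(da\mid x)\ge0,
\quad\text{so that}\quad
\E\,Z(\theta)=u_R^*-u_R(\sigma,\rho).
\]
Draw $a$ from $(\rho\circ\sigma)(\cdot\mid\theta)$ and take expectations in \eqref{eq:pointwise} with $x=y=\theta$. This gives
\begin{equation} \label{eq:upper}
u_S(\sigma,\rho)\le u_S^*+\epsilon+K\bigl(u_R^*-u_R(\sigma,\rho)\bigr).
\end{equation}
Next let $\hat\sigma$ be the behavioral strategy $\hat\sigma(\cdot\mid\theta)=\int\sigma(\cdot\mid\hat\theta)\,\mu_0(d\theta')$. That is, the Sender sees $\theta$, privately draws $\theta'$, and follows $\sigma$ as if the state were $\hat\theta$. Given $(\theta,\theta')$, the action is now drawn from $(\rho\circ\sigma)(\cdot\mid\hat\theta)$. Since $\hat\theta\in\{\theta,\theta'\}$,
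\[
\E\,z(a,\hat\theta)=\E\,Z(\hat\theta)\le\E\,Z(\theta)+\E\,Z(\theta')=2\bigl(u_R^*-u_R(\sigma,\rho)\bigr).
\]
Taking expectations in \eqref{eq:pointwise} with $x=\hat\theta$ and $y=\theta$ therefore gives
\begin{equation} \label{eq:lower}
u_S(\hat\sigma,\rho)\ge u_S^*+g-\epsilon-2K\bigl(u_R^*-u_R(\sigma,\rho)\bigr).
\end{equation}

\medskip
\noindent\emph{Step 4: Conclusion.} Let $(v_S,v_R)$ be a WRP payoff profile and let $\ell=u_R^*-v_R$. Then
\begin{equation} \label{eq:sandwich}
u_S^*+g-\epsilon-2K\ell\ \le\ v_S\ \le\ u_S^*+\epsilon+K\ell.
\end{equation}
The left inequality is \eqref{eq:lower} applied to the profile of Lemma \ref{lem:punish}. The right inequality is the discounted average of \eqref{eq:upper} along the path of play. Thus $3K\ell\ge g-2\epsilon=g/2$. The theorem holds with $\eta=g/(6K)$, which depends only on the stage game.
\end{proof}

\section{Application: A Binary Game} \label{sec:app}

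In a specific game one can tailor the lie and the constants, and read off a numerical bound. Take the binary game of \citet[Section 4.1]{kk}. Here $\Theta=M=A=\{0,1\}$, state $0$ has probability $\alpha\in(0,1)$, and the utilities are $u_S(a,\theta)=a$ and $u_R(a,\theta)=1-(a-\theta)^2$.

\begin{proposition} \label{prop:binary}
In the binary game, for every $\delta\in(0,1)$, every WRP equilibrium payoff profile has
\[
v_R\le1-\frac{\alpha(1-\alpha)}{2-\alpha}.
\]
\end{proposition}

The calculation is in the Appendix. The bound coincides with the upper end of the interval of Pareto efficient WRP Receiver payoffs that \citet[Proposition 1]{kk} find for patient players. In this game, then, the method loses nothing.

\section{Discussion} \label{sec:disc}

\subsection{Relationship to the Original Proof}

The proof in \citet[Appendices A.1 and A.2]{kk} has three components, and each has a simpler counterpart here.

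First, they obtain the punishment condition by contradiction. They distinguish whether or not $v_S=\underline{v}_S$, and in the second case they approximately maximize the Receiver's payoff among continuations that approximately minimize the Sender's. The thresholds in \eqref{eq:two} remove both approximations. Each threshold can be met separately, and WRP implies that they can be met together.

Second, to bound the Sender's equilibrium payoff they use weak compactness of the set of joint distributions of states and actions. They also use convexity of the feasible set, which they derive from a revelation principle and a version of Kuhn's theorem for infinite games. We take the expectation of \eqref{eq:pointwise}. The resulting bound is affine in payoffs, so it survives averaging over time.

Third, to bound the Sender's deviation payoff they reduce to truthful profiles and cover the state space with small open sets. They select a state of low regret in each set, push a best response to $\beta$ through the resulting map, and refine the cover as the Receiver's loss vanishes. We take a second expectation of \eqref{eq:pointwise}. Their construction shows more, namely that the Sender can almost secure her best response payoff against $\beta$. The theorem only needs some fixed positive gain, and one extra draw from the prior provides it.

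\subsection{Observability of Strategies} \label{sec:obs}

\citet[Section 5.2]{kk} note that the theorem remains true if the public history records only the realized states, messages, and actions, with strategies depending measurably on this history. Our proof covers that version too. The next history is then random, but the Sender's expected continuation payoff is still at least $\underline{v}_S$, and the Receiver's is still at most $\overline{v}_R$. So \eqref{eq:recursion} and Lemma \ref{lem:punish} are unchanged. Steps 1 to 3 concern only the stage game. In Step 4 one averages \eqref{eq:upper} over histories as well as over periods. The same $\eta$ works.

\section{Conclusion} \label{sec:concl}

Under the assumptions of Theorem \ref{thm:main}, a Receiver who is close to his first best can be exploited by a Sender who merely chooses between the truth and one randomly drawn alternative. Weak renegotiation-proofness would require him to stay just as close in a period in which he holds her to her equilibrium payoff. He cannot do both, however patient the players are.

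\appendix

\section{Proof of Proposition \ref{prop:binary}}

We have $a^*(x)=x$, $z(a,x)=|a-x|$, $u_S^*=1-\alpha$, and $u_R^*=1$. So \eqref{eq:pointwise} holds with $\epsilon=0$ and $K=1$. Replace the lie of Step 1 by $\hat\theta\equiv1$, whose gain is $g=\alpha$. In Step 3 we now have
\[
\E\,Z(\hat\theta)=Z(1)\le\frac{\E\,Z(\theta)}{1-\alpha},
\]
so \eqref{eq:lower} holds with $1/(1-\alpha)$ in place of the factor $2$. With $\ell=1-v_R$, inequality \eqref{eq:sandwich} becomes
\[
1-\frac{\ell}{1-\alpha}\le v_S\le1-\alpha+\ell.
\]
Rearranging gives $\ell\ge\alpha(1-\alpha)/(2-\alpha)$. \qed

\end{document}
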